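\documentclass[12pt,fleqn]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\one}{\mathbf{1}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}

\title{A short proof of the tail dependence convergence rate for the bivariate skew normal with equal skewness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Fung and Seneta found the exact rate at which tail dependence vanishes for the bivariate skew normal distribution with correlation parameter $-1<\rho<1$ and equal skewness parameters $\theta_1=\theta_2=\theta\neq0$. We give a short proof of their theorem, constants included. One application of dominated convergence handles the marginal tail and the joint tail, for both signs of $\theta$. The only other asymptotic input is the first-order estimate of the univariate normal tail.
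\end{abstract}

\section{Introduction}

Let $\mathbf{X}=(X_1,X_2)^T$ have continuous marginal distribution functions $F_1,F_2$ and copula $C$. Its coefficient of lower tail dependence is the limit as $u\to0^+$, when it exists, of
\begin{equation}
\lambda_L(u)=P(X_1\le F_1^{-1}(u)\mid X_2\le F_2^{-1}(u))=\frac{C(u,u)}{u}. \label{def}
\end{equation}
Distributions for which the limit is zero can be told apart by the speed of convergence. Following \citet{ledf1997} and \citet{hua2011}, one seeks a relation $\lambda_L(u)\sim u^{\kappa-1}L(u)$ with $L$ slowly varying, and calls $\kappa$ the tail order.

Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\phi_n(\cdot,\Sigma)$ for the $N_n(\mathbf{0},\Sigma)$ density. The skew normal law $SN_2(\bs{\theta},R)$ of \citet{azza1996} has density
\begin{equation}
f(\mathbf{x})=2\phi_2(\mathbf{x},R)\,\Phi(\bs{\theta}^T\mathbf{x}),\qquad
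R=\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix},\quad -1<\rho<1. \label{pdf}
\end{equation}
Throughout this note $\bs{\theta}=(\theta,\theta)^T$. In this setting \citet{fung2015} determined $\kappa$ and the exact asymptotic form of $L$ for every $\theta\ne0$. Their result is Theorem~\ref{main} below.

Their proof first expands the marginal quantile function, using the bounds of \citet{capi2010}, the Lambert $W$ function and an inversion theorem. For $\theta>0$ it continues with a normal mean mixture, the law of the maximum of two correlated normal variables, and integration by parts. For $\theta<0$ it instead differentiates the copula and applies an integration theorem for regularly varying functions. The proof given here uses none of these tools. We show that each of the two probabilities $u$ and $C(u,u)$ is asymptotic to a single value of a density times an explicit factor. The exponential in the second estimate is a fixed power of the exponential in the first, so it can be eliminated without expanding the quantile function.

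The underlying device is classical. It is Laplace's method at the corner of an orthant, as used for multivariate normal tails by \citet{sava1962}. For the skew normal, \citet{bera2017} study joint tails with unequal skewness. \citet{bera2018} do so for the extended family with $\rho\ge0$: they expand the quantiles, approximate a conditional tail, and rescale the remaining integral by the threshold. The work closest in method to ours is that of \citet{joe2019}, who rescale skew-elliptical densities about a diagonal point as we do, and of \citet{li2021}, who passes from such density limits to tail probabilities through copulas and locally uniform convergence. The tail density theorems of these two papers do not specify the constants in Theorem~\ref{main}. Further work on the problem appears in \citet{fung2016,fung2022,fung2024}; we have not compared our argument with the full texts of those three papers. What we offer is a short, complete proof of a known theorem.

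Section 2 contains the one integral estimate that we need. Section 3 deduces the rate in the lower tail, and then in the upper tail.

\section{Asymptotic behaviour of the distribution functions}

We first recall the marginal law. Let $Z,Z'$ be independent $N(0,1)$ variables. Under the density $\phi_2(\cdot,R)$, given that the first coordinate is $x$, the second is distributed as $\rho x+\sqrt{1-\rho^2}\,Z$. Integrating it out of (\ref{pdf}) shows that $X_1$, and by symmetry $X_2$, has density
\begin{equation}
2\phi(x)\,P\big(Z'-\theta\sqrt{1-\rho^2}\,Z\le\theta(1+\rho)x\big)=2\phi(x)\Phi(\lambda x), \label{marginal}
\end{equation}
where
\begin{equation}
\lambda=\frac{\theta(1+\rho)}{\sqrt{1+\theta^2(1-\rho^2)}} \label{lambda}
\end{equation}
has the sign of $\theta$. We shall also use the normal tail estimate \citep[Chapter VII, Section 1, Lemma 2]{fell1968}
\begin{equation}
\Phi(-z)\sim\frac{e^{-z^2/2}}{\sqrt{2\pi}\,z},\qquad z\to\infty. \label{mills}
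\end{equation}

The densities (\ref{marginal}) and (\ref{pdf}) have the same form, in dimensions $n=1$ and $n=2$, so one statement covers both. Put $\one=(1,\dots,1)^T$ and $b_+=\max(b,0)$.

\begin{Theorem}\label{corner}
Let $\Sigma$ be a positive definite $n\times n$ matrix with $\Sigma^{-1}\one=a\one$ for some $a>0$. Let $b\in\R$ and $g(\mathbf{x})=2\phi_n(\mathbf{x},\Sigma)\Phi(b\one^T\mathbf{x})$. Then
\[
\int_{(-\infty,-t]^n}g(\mathbf{x})\,d\mathbf{x}\sim\frac{g(-t\one)}{(a+nb_+^2)^n\,t^n},\qquad t\to\infty .
\]
\end{Theorem}

\begin{proof}
For $t>0$ substitute $\mathbf{x}=-t\one-\mathbf{s}/t$, where $\mathbf{s}\in[0,\infty)^n$, and write $\sigma=s_1+\dots+s_n$. Expanding the quadratic form gives
\[
\frac{g(-t\one-\mathbf{s}/t)}{g(-t\one)}
=e^{-a\sigma}\cdot e^{-\mathbf{s}^T\Sigma^{-1}\mathbf{s}/(2t^2)}\cdot\frac{\Phi(-nbt-b\sigma/t)}{\Phi(-nbt)} .
\]
Fix $\mathbf{s}$ and let $t\to\infty$. The second factor is at most $1$ and tends to $1$. If $b>0$, the third factor is at most $1$, and by (\ref{mills}) it tends to $e^{-nb^2\sigma}$. If $b\le0$, it tends to $1$, and it is at most $2$ because its denominator is at least $\frac12$. The product is therefore bounded by the integrable function $2e^{-a\sigma}$, and dominated convergence yields
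\[
\frac{t^n}{g(-t\one)}\int_{(-\infty,-t]^n}g(\mathbf{x})\,d\mathbf{x}
\to\int_{[0,\infty)^n}e^{-(a+nb_+^2)\sigma}\,d\mathbf{s}=(a+nb_+^2)^{-n}. \qedhere
\]
\end{proof}

For $n=1$ this recovers the leading term in the bounds of \citet{capi2010}, and for $b=0$ it is a case of the estimate of \citet{sava1962}.

\section{Main result}

\begin{Theorem}[\citealp{fung2015}]\label{main}
Let $\mathbf{X}\sim SN_2(\bs{\theta},R)$, where $-1<\rho<1$ and $\theta_1=\theta_2=\theta$. The following hold as $u\to0^+$.
\begin{enumerate}
\item[(a)] If $\theta>0$, then
\[
\lambda_L(u)\sim u^{\beta^2}\frac{\alpha^3}{\pi\lambda^4\beta(1+\beta^2)^2}\sqrt{\frac{2}{\pi}}\,(2\pi\lambda)^{1+\beta^2}\Big(\frac{1+\lambda^2}{2}\Big)^{\frac32}(-\log u)^{\beta^2-\frac12},
\]
where $\lambda$ is given by (\ref{lambda}) and
\[
\alpha=\frac{\theta(1+\rho)}{\sqrt{1+2\theta^2(1+\rho)}},\qquad
\beta=\sqrt{\frac{(1-\rho)(1+2\theta^2(1+\rho))}{1+\rho}} .
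\]
\item[(b)] If $\theta<0$, then
\[
\lambda_L(u)\sim u^{\frac{1-\rho}{1+\rho}}\,\frac{1+\rho}{2}\sqrt{\frac{1+\rho}{1-\rho}}\,(-\pi\log u)^{-\frac{\rho}{1+\rho}} .
\]
\end{enumerate}
\end{Theorem}

\begin{proof}
Let $t=-F_1^{-1}(u)=-F_2^{-1}(u)$, which tends to $\infty$ as $u\to0^+$, and put
\[
\ell=-\log u,\qquad m=1+\lambda_+^2,\qquad k=\frac{1}{1+\rho}+2\theta_+^2 .
\]
Apply Theorem~\ref{corner} to (\ref{marginal}), with $(n,a,b)=(1,1,\lambda)$, and to (\ref{pdf}), with $(n,a,b)=(2,\frac{1}{1+\rho},\theta)$. This gives
\begin{equation}
u\sim\sqrt{\frac2\pi}\,\frac{e^{-t^2/2}\,\Phi(-\lambda t)}{mt},\qquad
C(u,u)\sim\frac{e^{-t^2/(1+\rho)}\,\Phi(-2\theta t)}{\pi\sqrt{1-\rho^2}\,k^2t^2}. \label{pair}
\end{equation}
It remains to eliminate $t$.

\medskip\noindent
(a) Let $\theta>0$. From the definitions,
\[
m=\frac{1+2\theta^2(1+\rho)}{1+\theta^2(1-\rho^2)}=\frac{\lambda^2}{\alpha^2},\qquad
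1+\beta^2=\frac{2(1+\theta^2(1-\rho^2))}{1+\rho}=\frac{2k}{m},
\]
and $\alpha\beta=\theta\sqrt{1-\rho^2}$. By (\ref{mills}), the relations (\ref{pair}) become
\[
u\sim\frac{e^{-mt^2/2}}{\pi\lambda mt^2},\qquad
C(u,u)\sim\frac{e^{-kt^2}}{(2\pi)^{3/2}\alpha\beta k^2t^3}.
\]
Taking logarithms in the first relation gives $\ell=mt^2/2+O(\log t)$, so $mt^2\sim2\ell$. The same relation then reads $e^{-mt^2/2}\sim2\pi\lambda u\ell$. Raise this to the fixed power $2k/m=1+\beta^2$ and insert it in the second relation:
\[
C(u,u)\sim\frac{(2\pi\lambda u\ell)^{1+\beta^2}}{(2\pi)^{3/2}\alpha\beta k^2}\Big(\frac{m}{2\ell}\Big)^{3/2}.
\]
Division by $u$ gives (a), because $k=\lambda^2(1+\beta^2)/(2\alpha^2)$ and hence
\[
\frac{1}{(2\pi)^{3/2}\alpha\beta k^2}=\frac{\alpha^3}{\pi\lambda^4\beta(1+\beta^2)^2}\sqrt{\frac2\pi}.
\]

\noindent
(b) Let $\theta<0$. Now $m=1$, $k=1/(1+\rho)$, and both values of $\Phi$ in (\ref{pair}) tend to $1$. As before, the first relation gives $t^2\sim2\ell$, and then $e^{-t^2/2}\sim u\sqrt{\pi\ell}$. The second becomes
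\[
C(u,u)\sim\frac{(1+\rho)^2}{\sqrt{1-\rho^2}}\,\frac{(u\sqrt{\pi\ell})^{\frac{2}{1+\rho}}}{2\pi\ell}
=u^{\frac{2}{1+\rho}}\,\frac{1+\rho}{2}\sqrt{\frac{1+\rho}{1-\rho}}\,(\pi\ell)^{-\frac{\rho}{1+\rho}} .
\]
Division by $u$ gives (b).
\end{proof}

In both cases the tail order is $\kappa=2k/m$. It depends on $\theta$ only when $\theta>0$, for only then does the skewing factor decay in the lower tail. This decay produces the limit $e^{-nb^2\sigma}$ in the proof of Theorem~\ref{corner}. That factor does not appear in Proposition 3.4 of the arXiv version of \citet{joe2019}, whose Corollary 3.6 states the order $2/(1+\rho)$ for either sign of $\theta$. That order agrees with (b) but not with (a).

The relations (\ref{pair}) also hold for $\theta=0$, where both values of $\Phi$ equal $\frac12$. The calculation in (b) then gives the known rate for the bivariate normal,
\[
\lambda_L(u)\sim u^{\frac{1-\rho}{1+\rho}}\,(1+\rho)\sqrt{\frac{1+\rho}{1-\rho}}\,(-4\pi\log u)^{-\frac{\rho}{1+\rho}} .
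\]

Finally, as in \citet{fung2015}, reflection gives the upper tail.

\begin{Corollary}
Let $\mathbf{X}$ be as in Theorem~\ref{main}, with $\theta\ne0$, and let
\[
\lambda_U(u)=P(X_1\ge F_1^{-1}(u)\mid X_2\ge F_2^{-1}(u)).
\]
As $u\to1^-$,
\begin{enumerate}
\item[(a)] if $\theta<0$, then $\lambda_U(u)$ is asymptotic to the expression in Theorem~\ref{main}(a), with $u$ replaced by $1-u$ and with $\lambda,\alpha,\beta$ computed from $|\theta|$;
\item[(b)] if $\theta>0$, then $\lambda_U(u)$ is asymptotic to the expression in Theorem~\ref{main}(b), with $u$ replaced by $1-u$.
\end{enumerate}
\end{Corollary}

\begin{proof}
By (\ref{pdf}), $-\mathbf{X}\sim SN_2(-\bs{\theta},R)$. The $(1-u)$-quantile of $-X_i$ is $-F_i^{-1}(u)$, so $\lambda_U(u)$ is the function (\ref{def}) for $-\mathbf{X}$, evaluated at $1-u$. Now apply Theorem~\ref{main} to $-\mathbf{X}$.
\end{proof}

\end{document}
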